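# Linear Stabilization of Yih's Interface Without Feedback at Small Reynolds Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interface between two viscous fluids in a periodic plane channel can be unstable however small the Reynolds number. Krstic has stabilized it by feeding the full state back to the two velocity components of one wall. We ask whether the wall has to measure anything. At small Reynolds number, with the actuated wall in the less viscous fluid, it does not. A prescribed wall wave, with one wavelength per period, produces an exact nonparallel Navier–Stokes flow with a flat interface. If the wave speed is close enough to that of the interface to create stagnation points on it, this flow is linearly exponentially stable, whichever fluid is heavier. Any nonzero amplitude suffices and larger amplitudes give any rate, below a Reynolds threshold that depends on the wave. The rate and the threshold are uniform as surface tension vanishes. At zero surface tension the decay persists in a weaker norm, which no feedback achieves for the linearization about the parallel flow. The condition on the speed is sharp up to its borderline case: outside it, a sufficiently top-heavy stratification remains unstable.

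## 1. Introduction

### 1.1. Problem

A viscosity jump can destabilize long waves on the interface of a two-layer channel flow [19, 18]. Lowering the Reynolds number at fixed Weber number is no cure, because the growth and the capillary damping are both proportional to it. Krstic [13] stabilizes the linearized flow from one wall. His controller reads the velocity in both layers and the position of the interface, and it relies on surface tension to damp the short waves.

In coating and coextrusion the requirement is a flat interface, and the streamlines around it need not be straight. This suggests a different question. Can the same two wall inputs make the flat interface stable by a motion fixed in advance, with no sensor?

### 1.2. Literature

The design of [13] extends Fredholm backstepping for one fluid [14], and the method has since been applied to a diffuse interface [9]. Court [4] stabilizes a Stokes bubble by feedback. The result of [13] holds at every Reynolds number and retains the parallel flow. The present one has neither property.

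Open-loop forcing of interfaces has been studied mostly by asymptotic and numerical methods. Oscillating a wall in its own plane stabilizes some two-layer flows and destabilizes others [5, 6]. Normal pulsation of the walls is generally destabilizing [2]. Fast vertical vibration can hold up a heavy fluid, through inertia [17]. Spatially periodic blowing and suction has been examined in long-wave models of a falling film [16].

The physical mechanism used here is known from other settings. A flow along a front stretches disturbances and sweeps them away before they grow. This explains the stability of curved flames [20], large rising bubbles [1], and sedimenting drops [12]. For diffusion under an incompressible flow, fast relaxation is equivalent to the absence of nonconstant $H^1$ eigenfunctions of the transport [3].

The closest mathematical antecedents concern the De Gregorio equation, whose linearization about a sine wave is tridiagonal in Fourier space. Jia, Stewart and Šverák [11] combine a conserved seminorm with decay in a weighted space. Lei, Liu and Ren [15] obtain decay by an energy estimate in a basis of differences of Fourier modes. Both devices are adapted in Section 5.

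### 1.3. This Paper

A drop or a flame comes with its own sweeping flow. A channel does not, so the wall has to create one without bending the interface. With two inputs this can be done exactly, and the velocity along the interface can be made a pure sinusoid plus a constant. In the frame of the wave, the interface then flows from one stagnation point into another, provided the sinusoid dominates the constant. We call such a wave *locked*.

The wave acts on disturbances through the coefficients of their equation. One wall harmonic therefore reaches every wavenumber of the interface, whereas an additive input at a high wavenumber dies out before it crosses the upper fluid.

As in [13], the channel is two-dimensional and periodic, and stability means stability of the linearization.

### 1.4. Contributions

- *Stabilization without measurement.* If the actuated wall is in the less viscous fluid, every locked wave stabilizes the flat interface at small Reynolds number (Theorem 1). This covers the Yih and Rayleigh–Taylor instabilities together. The inputs do not depend on gravity or surface tension.
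- *Locking is the threshold.* In the same regime, a wave that creates no stagnation point leaves an almost neutral mode, which grows under sufficiently adverse gravity (Theorem 2).
- *Feedback needs surface tension and the wave does not.* Without surface tension, no wall input gives the linearized parallel flow an exponential decay estimate, even with loss of streamwise derivatives (Theorem 3). The decay in Theorem 1 survives in a weak norm.

The proof rests on two findings.

- *The viscosity jump preserves a hidden energy.* Its terms are as large as the sweeping itself, so they cannot be treated as small. An inequality for the Stokes response of a layer shows that, without inertia, gravity and capillarity, the interface conserves a norm equivalent to that of $H^{-1/2}$.
- *Inertia is small in the norm that sweeping contracts.* That norm lies between those of $L^2$ and $H^{-1}$, and the inertial correction gains exactly one derivative.

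The theorems are stated in Section 3 and proved in Sections 4–6. Two supporting proofs are in the appendix.

## 2. Two-Fluid Channel, Wall Wave, and Linearization

The plant and its scaling are those of [13]. The flow is $L$-periodic in $x$, and $\beta=2\pi/L$. Fluid 1 fills $0<y<d+\eta$ and fluid 2 fills $d+\eta<y<1$. The density $\rho$ and viscosity $\mu$ take positive values $\rho_j,\mu_j$ in fluid $j$, and $[f]=f_1-f_2$ denotes the jump at the interface. The Reynolds number is $\mathrm{Re}>0$, the surface tension is $\Sigma\ge0$, and gravity is $G\in\mathbb R$.

After removing the hydrostatic pressure and multiplying stresses by $\mathrm{Re}$, the velocity $\mathbf u=(u,v)$ and the stress $T=-pI+\mu(\nabla\mathbf u+\nabla\mathbf u^{\mathrm T})$ satisfy

$$
\begin{aligned}
&\mathrm{Re}\,\rho(\partial_t\mathbf u+\mathbf u\cdot\nabla\mathbf u)=\operatorname{div}T,\qquad \operatorname{div}\mathbf u=0,\\
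&\mathbf u|_{y=0}=0,\qquad \mathbf u|_{y=1}=(U_c,V_c),\\
&\eta_t+u\eta_x=v,\quad[\mathbf u]=0,\quad [T]n=\mathrm{Re}\Big(\frac{\Sigma\eta_{xx}}{(1+\eta_x^2)^{3/2}}-[\rho]G\eta\Big)n\quad\text{at }y=d+\eta,
\end{aligned}\tag{2.1}
$$

where $n$ is the upward normal. The mean of $\eta$ is zero. A pressure gradient common to both layers holds the mean flux fixed.

The parallel flow $(U(y),0)$ has $\mu U''=-8$ and $U(0)=U(1)=0$, with $U$ and $\mu U'$ continuous. Put $U_I=U(d)$, $\tau_I=(\mu U')(d)$, and $\Gamma=\{y=d\}$. Three functions describe the Stokes response of a layer:

$$
A(s)=\frac{\sinh s\cosh s-s}{\sinh^2s-s^2},\qquad B(s)=\frac{s^2}{\sinh^2s-s^2},\qquad E(s)=\frac{\sinh s\cosh s+s}{\sinh^2s-s^2}.
$$

Write $A_*=A(\beta d)$ and $B_*=B(\beta d)$.

**Proposition 1 (Two wall inputs stretch the interface without bending it).** *Let $a\ge0$ and $c\in\mathbb R$. For all small $\mathrm{Re}$, system (2.1) has a solution with $\eta\equiv0$ whose velocity is a function of $(x-ct,y)$ and is independent of $\Sigma$ and $G$. Its inputs have zero mean and are*

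$$
\begin{aligned}
U_c&=-aF'(\beta(1-d))\sin\beta(x-ct)+O(\mathrm{Re}),\\
V_c&=aF(\beta(1-d))\cos\beta(x-ct)+O(\mathrm{Re}),\\
F(s)&=s\cosh s+\frac{\mu_1}{\mu_2}\big(A_*s\sinh s+B_*(s\cosh s-\sinh s)\big).
\end{aligned}\tag{2.2}
$$

*In the frame moving at speed $c$, every derivative of its velocity $\mathbf U$ is bounded in each layer, uniformly in $\mathrm{Re}$. On $\Gamma$ the velocity is $(w,0)$ and the shear stress is $\tau$, where*

$$
\begin{aligned}
w&=\delta-a\sin(\beta x+\phi),\qquad \delta=U_I-c+O(\mathrm{Re}),\\
\tau&=\tau_I-2\mu_1\beta A_*a\sin(\beta x+\phi)+O(\mathrm{Re}).
\end{aligned}\tag{2.3}
$$

*Here $\delta$ is constant, $\phi$ is set by the choice of origin, and the remainders are bounded in every $C^k$.*

We call this solution the *wall wave* $(a,c)$ and work in its frame. Let $\mathcal C\mathbf u=\mathbf U\cdot\nabla\mathbf u+\mathbf u\cdot\nabla\mathbf U$. Gradients are always taken layer by layer. The inputs are prescribed, so perturbations vanish on both walls and carry no mean flux. The linearization is

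$$
\begin{aligned}
&\mathrm{Re}\,\rho(\partial_t\mathbf u+\mathcal C\mathbf u)=\operatorname{div}T,\qquad\operatorname{div}\mathbf u=0,\\
&\eta_t+(w\eta)_x=v,\qquad[v]=0,\qquad[u]=\frac{[\mu]}{\mu_1\mu_2}\tau\eta&&\text{on }\Gamma,\\
&[T]e_y=\big(4[\mu](w'\eta)_x,\ \mathrm{Re}\,\Sigma\eta_{xx}\big)-\mathrm{Re}[\rho]\,\eta\,(ww',G)&&\text{on }\Gamma.
\end{aligned}\tag{2.4}
$$

The velocity jump is $-\eta[\partial_y\mathbf U]$. For the last line, let $T^0$ be the stress of the wall wave. The variation of $[T]n$ is $[T]e_y+\eta[\partial_yT^0]e_y-\eta_x[T^0]e_x$. The momentum equation gives $\partial_yT^0e_y=\mathrm{Re}\,\rho ww'e_x-\partial_xT^0e_x$ on $\Gamma$, and $[T^0]e_y=0$ gives $[T^0]e_x=4[\mu]w'e_x$.

## 3. Main Result

### 3.1. Stabilization theorem

**Definition 1 (Spaces).** Integrals in $x$ use the measure $dx/L$, and $f_m$ is the coefficient of $e^{im\beta x}$ in $f$. Let $\Lambda$ multiply $f_m$ by $\max(1,|m|)$. Put $\|\mathbf u\|_s=\|\Lambda^s\mathbf u\|_{L^2}$ in the channel and $|\eta|_s=\|\Lambda^s\eta\|_{L^2}$ on $\Gamma$.

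The space $\mathcal H$ consists of the divergence-free $L^2$ fields with zero normal velocity on the walls and zero mean flux, and $\mathcal V=\mathcal H\cap H_0^1$. The energy space $X$ consists of the pairs with $\mathbf u\in\mathcal H$, $\int\eta=0$, and

$$
\|(\mathbf u,\eta)\|_X^2=\|\mathbf u\|_0^2+|\eta|_0^2+\Sigma|\eta|_1^2<\infty .
$$

**Assumption 1 (Actuated wall is in the less viscous fluid).** $\mu_2\le\mu_1$.

Since $G$ may have either sign, any pair of fluids meets this assumption for one choice of the actuated wall.

The wave is *locked* if $|c-U_I|<a$. Then $|\delta|<a$ for small $\mathrm{Re}$, and we choose the origin so that

$$
\delta=a\sin\phi,\qquad|\phi|<\pi/2 .\tag{3.1}
$$

Thus $w(0)=0$ and $w'(0)<0$, so the interface flows into $x=0$. Define

$$
\varepsilon=\frac{\beta\,\mathrm{Re}\,\Sigma}{2(\mu_1+\mu_2)},\qquad r=\mathrm{Re}\,(1+\Sigma+|G|),\qquad|\eta|_*^2=\int(1-\cos\beta x+\varepsilon^2)\,\eta^2 .
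$$

**Theorem 1 (A locked wall wave stabilizes the flat interface at small Reynolds number).** *Let Assumption 1 hold, and let $a_0>0$ and $0\le\theta<1$. There is $\gamma>0$, depending only on $\mu_j,d,L,a_0,\theta$, with the following property. For every $a\ge a_0$ and every $c$ with $|c-U_I|\le\theta a$, there are $r_*>0$ and $C$, independent of $\mathrm{Re},\Sigma,G$, such that (i)–(iii) hold whenever $r\le r_*$.*

1. *(i) Well-posedness. Every datum in $X$ gives a unique weak solution of (2.4) in $C([0,\infty);X)$, in the sense of Section 6.1.*
2. *(ii) Decay uniformly in surface tension. For $\Sigma\ge0$,*
$$
\|\mathbf u(t)\|_{-1/2}+|\eta(t)|_*\le Ce^{-\gamma at}\big(\|\mathbf u(0)\|_{-1/2}+|\eta(0)|_*\big).\tag{3.2}
$$
3. *(iii) Decay of the energy. For $\Sigma>0$, with a constant $C'$ that may depend on all parameters,*
$$
\|(\mathbf u,\eta)(t)\|_X\le C'e^{-\gamma at}\|(\mathbf u,\eta)(0)\|_X .
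$$

Since $a_0$ is arbitrary, an arbitrarily weak wave stabilizes once $\mathrm{Re}$ is small enough. Since $\gamma$ does not depend on $a\ge a_0$, any prescribed rate is obtained by first raising $a$ and then lowering $\mathrm{Re}$. The constants $\gamma$ and $r_*$ come from a compactness argument and are not explicit.

*Remark 1.* At $\Sigma=0$, estimate (3.2) gives decay of $\eta$ in $L^2$ away from $x=0$, and in $H^{-1}$ by (5.2) below. It does not exclude a growing, narrowing spike at $x=0$, which the transport equation $\eta_t+(w\eta)_x=0$ does produce. By (iii), any positive surface tension eventually removes it.

### 3.2. Why the wave must be locked, and what feedback cannot do

**Theorem 2 (An unlocked wave leaves a slow mode).** *Let Assumption 1 hold, and let $|c-U_I|>a\ge0$. There is $K$, independent of $\mathrm{Re},\Sigma,G$, such that for each $\Sigma\ge0$, each $G$, and all sufficiently small $\mathrm{Re}$, system (2.4) has a nonzero complex solution $e^{\lambda t}(\mathbf u,\eta)$ of finite energy with $|\Re\lambda|\le Kr$. If $(\rho_2-\rho_1)G\ge K(1+\Sigma)$, then $\Re\lambda>0$.*

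Hence, leaving aside the case $|c-U_I|=a$, a wall wave stabilizes every stratification at small Reynolds number if and only if it is locked.

**Theorem 3 (Without surface tension no input stabilizes the linearized parallel flow exponentially).** *Let $\Sigma=0$, and let all other parameters, including $\mathrm{Re}$, be arbitrary. Consider (2.4) for the parallel flow, with arbitrary wall velocities. Given $C,N,q>0$, for all large $m$ no solution with datum $\mathbf u=0$, $\eta=\cos m\beta x$ satisfies*

$$
\|\mathbf u(t)\|_{-N}+|\eta(t)|_{-N}\le Cm^Ne^{-qt}\qquad\text{for all }t\ge0.\tag{3.3}
$$

So the hypothesis $\Sigma>0$ of [13] cannot be removed by a better feedback, and no feedback gives that plant the estimate (3.2) at $\Sigma=0$. The obstruction is present whether or not the short waves are unstable in the sense of Hooper and Boyd [10].

## 4. Interface Without Inertia

For $\alpha=m\beta$ with $m\ge1$, let $A_j,B_j,E_j$ be the values of $A,B,E$ at $\alpha d$ for $j=1$ and at $\alpha(1-d)$ for $j=2$. Put

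$$
\begin{gathered}
\mathsf A=\mu_1A_1+\mu_2A_2,\qquad\mathsf B=\mu_1B_1-\mu_2B_2,\qquad\mathsf E=\mu_1E_1+\mu_2E_2,\\
D=\mathsf A\mathsf E-\mathsf B^2,\qquad J=A_1B_2+A_2B_1 .
\end{gathered}
$$

With $\kappa=\beta\min(d,1-d)$, the numbers $A_j-1$, $E_j-1$ and $B_j$ are $O(e^{-\kappa m})$.

**Lemma 1 (Stokes response to slip and force).** *The numbers $D$ are bounded below by a positive constant. There is a unique steady Stokes flow proportional to $e^{i\alpha x}$ that vanishes on the walls and has $[v]=0$, $[u]=\sigma$, $[T]e_y=(f,g)$. It satisfies*

$$
v|_\Gamma=-\frac iD\Big(\mu_1\mu_2J\sigma+\frac{\mathsf Bf}{2\alpha}\Big)+\frac{\mathsf A}{2\alpha D}\,g,\tag{4.1}
$$

*and $\alpha\|\mathbf u\|_0+\|\nabla\mathbf u\|_0\le C\alpha^{1/2}|\sigma|+C\alpha^{-1/2}(|f|+|g|)$.*

Let $\mathbf S\eta$ be the steady Stokes flow with zero wall velocity, zero mean flux, and the jumps of (2.4) without the term containing $[\rho]$. Its mean mode is a piecewise parabola, proportional to the mean slip. Multiplication by a smooth function is bounded on every $H^s(\Gamma)$, so Lemma 1 gives

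$$
\|\mathbf S\eta\|_s+\|\nabla\mathbf S\eta\|_{s-1}\le C\big(|\eta|_{s-1/2}+\varepsilon|\eta|_{s+1/2}\big).\tag{4.2}
$$

**Proposition 2 (Fourier modes of the interface form a chain with positive couplings).** *For $\eta$ of zero mean,*

$$
-(w\eta)_x+e_y\cdot\mathbf S\eta|_\Gamma=\mathcal L\eta+\mathcal R\eta,\qquad|\mathcal R\eta|_s\le C_s\,\mathrm{Re}(1+\Sigma)|\eta|_{-1}\quad\text{for all }s.
$$

*The operator $\mathcal L$ is real. For $m\ge1$, with $\eta_0=0$,*

$$
(\mathcal L\eta)_m=\frac{a\beta}2\big(e^{i\phi}k_m^-\eta_{m-1}-e^{-i\phi}k_m^+\eta_{m+1}\big)-i(\beta\delta m+\omega_m)\eta_m-\varepsilon m\eta_m,\tag{4.3}
$$

$$
k_m^\pm=m+\frac{2[\mu]}D\big(\mu_1A_*J\pm\mathsf B\big),\qquad\omega_m=\frac{[\mu]\tau_IJ}D .
$$

*The real numbers $k_m^\pm-m$ and $\omega_m$ are $O(e^{-\kappa m})$. Under Assumption 1, $k_m^\pm\ge m$.*

*Proof.* The coefficients of $e^{\pm i\beta x}$ in $w$ are $w_\pm=\pm\frac{ia}2e^{\pm i\phi}$. Apart from the remainder in $\tau$, the data of mode $m$ are

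$$
\begin{aligned}
\sigma&=\frac{[\mu]}{\mu_1\mu_2}\big(\tau_I\eta_m+2\mu_1\beta A_*(w_+\eta_{m-1}+w_-\eta_{m+1})\big),\\
f&=-4[\mu]\alpha\beta\,(w_+\eta_{m-1}-w_-\eta_{m+1}),\qquad g=-\mathrm{Re}\,\Sigma\alpha^2\eta_m .
\end{aligned}
$$

Insert these in (4.1), add $-i\alpha(w\eta)_m$, and replace $\mathsf A/D$ by $1/(\mu_1+\mu_2)$. The result is (4.3). That replacement and the remainder in $\tau$ both produce errors with a factor $O(e^{-\kappa m})$, and these errors form $\mathcal R$.

The inequality $A(s)\ge1$ is equivalent to $e^{-2s}\le1-2s+2s^2$, which holds for $s>0$. Under Assumption 1 we therefore have $\mu_1A_*J\ge\mu_1(B_1+B_2)\ge|\mathsf B|$ and $[\mu]\ge0$. ∎

*Remark 2.* Assumption 1 is used only through $k_m^\pm>0$. For $\mu_2>\mu_1$ this can fail for at most finitely many $m$, and Theorems 1 and 2 hold whenever it does not fail.

The operator $\mathcal L$ equals $-\partial_x(w\,\cdot)-\varepsilon\Lambda$ plus a smoothing operator. It therefore generates a semigroup on the zero-mean part of every $H^s(\Gamma)$, with the usual transport estimate

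$$
2(\Lambda^s\mathcal L\eta,\Lambda^s\eta)\le C_s|\eta|_s^2-2\varepsilon|\eta|_{s+1/2}^2 .\tag{4.4}
$$

Positivity of the couplings allows us to define positive weights by

$$
\varpi_1=1,\qquad\varpi_{m+1}k_{m+1}^-=\varpi_mk_m^+=:h_m .\tag{4.5}
$$

Since $h_m/h_{m-1}=k_m^+/k_m^-=1+O(e^{-\kappa m})$, the sequence $h_m$ has a positive limit and $\varpi_m\asymp1/m$. At $\varepsilon=0$, the operator $\mathcal L$ is skew-symmetric for the quadratic form $\sum\varpi_{|m|}|\eta_m|^2$. This is the hidden energy.

## 5. Locked Chain and Its Stability

Assumption 1 and (3.1) hold throughout this section. A real function of zero mean is identified with the complex sequence $(\eta_m)_{m\ge1}$. Put $b=1/(a\beta)$ and $\nu=\varepsilon b$. Then $\mathcal L=a\beta\mathcal M$, where

$$
(\mathcal M\eta)_m=\tfrac12\big(e^{i\phi}k_m^-\eta_{m-1}-e^{-i\phi}k_m^+\eta_{m+1}\big)-i(m\sin\phi+b\omega_m)\eta_m-\nu m\eta_m .\tag{5.1}
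$$

Fix $\phi_0<\pi/2$. We study $\mathcal M$ on the compact parameter set $|\phi|\le\phi_0$, $0\le b,\nu\le1/(a_0\beta)$.

Let $\xi_m=\eta_m-\eta_{m-1}$, and let $Y$ be the Hilbert space of sequences with finite squared norm

$$
Q(\eta)=\sum_{m\ge1}|\xi_m|^2 .
$$

For $\eta\in L^2$, Parseval's identity gives $Q(\eta)=\int(1-\cos\beta x)\eta^2$. The Cauchy–Schwarz and Hardy inequalities give

$$
|\eta_m|^2\le mQ(\eta),\qquad\sum_{m\ge1}\frac{|\eta_m|^2}{m^2}\le4Q(\eta).\tag{5.2}
$$

Finitely supported $\eta$ are dense in $Y$, because finitely supported $\xi$ with zero sum are dense in $\ell^2$.

**Lemma 2 (Sweeping contracts $Q$, up to low modes).** *For rapidly decreasing $\eta$, uniformly in the parameters,*

$$
2\Re\langle\mathcal M\eta,\eta\rangle_Y\le-\cos\phi\;Q(\eta)+C\sum_{m\ge1}e^{-\kappa m}|\eta_m|^2 .\tag{5.3}
$$

*Proof.* Summation by parts gives $\langle f,\eta\rangle_Y=\sum f_m(\bar\xi_m-\bar\xi_{m+1})$. The terms containing $k_m^\pm-m$ or $\omega_m$ are therefore bounded by the last sum in (5.3). The rest of $(\mathcal M\eta)_m$ is

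$$
-\tfrac m2\big(e^{i\phi}\xi_m+e^{-i\phi}\xi_{m+1}\big)-\nu m\eta_m .
$$

For the first part the cross terms are imaginary, and its contribution is

$$
-\cos\phi\sum m\big(|\xi_m|^2-|\xi_{m+1}|^2\big)=-\cos\phi\;Q(\eta).
$$

For the second part, write $m\eta_m-(m-1)\eta_{m-1}=(m-\frac12)\xi_m+\frac12(\eta_m+\eta_{m-1})$. The real part of the last term times $\bar\xi_m$ telescopes, leaving the contribution $-\nu\sum(2m-1)|\xi_m|^2\le0$. ∎

The constant $C$ in (5.3) is not small. The low modes are controlled by the hidden energy instead.

**Lemma 3 (Locked chain has no neutral or growing mode).** *If $\Re\lambda\ge0$, $\eta\in Y$, and $(\mathcal M\eta)_m=\lambda\eta_m$ for every $m\ge1$, then $\eta=0$.*

*Proof.* Energy flux. Let $\Phi_m=h_m\Re(e^{i\phi}\eta_m\bar\eta_{m+1})$ and $\Phi_0=0$. Multiply equation $m$ by $2\varpi_m\bar\eta_m$ and take real parts. By (4.5), the coupling terms give $\Phi_{m-1}-\Phi_m$. Summing,

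$$
\Phi_n=-2\sum_{m\le n}\varpi_m(\Re\lambda+\nu m)|\eta_m|^2\le0 .\tag{5.4}
$$

On the other hand, $\Phi_n/h_n=\cos\phi\,|\eta_n|^2+\Re(e^{i\phi}\eta_n\bar\xi_{n+1})$. Hence $\cos\phi\,|\eta_n|\le|\xi_{n+1}|$, so $\eta_n\to0$ and $\Phi_n\to0$. Suppose $\eta\ne0$. Then (5.4) forces $\nu=0$ and $\lambda=i\ell$ with $\ell$ real.

Neutral modes. Substitute $\eta_m=(-i)^me^{im\phi}y_m$. The equation becomes

$$
k_m^+y_{m+1}+k_m^-y_{m-1}=2(m\sin\phi+\ell+b\omega_m)y_m .
$$

With $t_m=\sin\phi+\ell/m$, this gives

$$
y_{m+1}-t_my_m=-(y_{m-1}-t_my_m)+O(e^{-\kappa m})(|y_m|+|y_{m-1}|).
$$

Since $|\sin\phi|<1$, the quantity $I_m=|y_m|^2+|y_{m-1}|^2-2t_m\Re(y_m\bar y_{m-1})$ is comparable to $|y_m|^2+|y_{m-1}|^2$ for large $m$. It equals $|y_{m-1}-t_my_m|^2+(1-t_m^2)|y_m|^2$. The recurrence and $t_{m+1}-t_m=O(m^{-2})$ then give $I_{m+1}\ge(1-Cm^{-2})I_m$.

As $I_m\to0$, it follows that $I_m=0$ for large $m$. Running the recurrence backward, with $k_m^-\neq0$, gives $\eta=0$. ∎

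**Proposition 3 (Locked chain decays at a rate independent of surface tension).** *There is $\gamma>0$, depending only on $\mu_j,d,L,a_0,\phi_0$, such that for $a\ge a_0$, $|\phi|\le\phi_0$ and $0\le\varepsilon\le1$,*

$$
|e^{t\mathcal L}\eta|_*\le Ce^{-2\gamma at}|\eta|_*,
$$

*with $C$ independent of $\phi$ and $\varepsilon$.*

*Proof.* By (5.2) and (5.3), $e^{t\mathcal M}$ extends to a strongly continuous semigroup on $Y$ with norm at most $e^{Ct}$. The rapidly decreasing sequences are dense and invariant, so they form a core.

Resolvent. We claim that on this core, uniformly in the parameters,

$$
\|\eta\|_Y\le C\|(\lambda-\mathcal M)\eta\|_Y\qquad(\Re\lambda\ge0).\tag{5.5}
$$

Otherwise there are parameters, numbers $\lambda_n$ with $\Re\lambda_n\ge0$, and sequences $\eta^n$ with $Q(\eta^n)=1$, such that $(\lambda_n-\mathcal M_n)\eta^n\to0$ in $Y$. Pass to a subsequence along which the parameters and each coordinate converge. The limit $\eta$ has $Q(\eta)\le1$.

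By (5.3), $\liminf C\sum e^{-\kappa m}|\eta^n_m|^2\ge\cos\phi_0$. Since $|\eta_m^n|^2\le m$, dominated convergence gives $\eta\ne0$. The equation at an index with $\eta_m\ne0$ shows that $\lambda_n$ converges. The limit contradicts Lemma 3, which proves (5.5).

Decay of $Q$. Large real $\lambda$ lie in the resolvent set, so by (5.5) and connectedness the whole closed right half-plane does. The Gearhart–Prüss theorem [8, Theorem V.1.11] states that a strongly continuous semigroup on a Hilbert space decays exponentially if its resolvent exists and is bounded on the right half-plane. Apply it to the orthogonal sum of our semigroups over all parameter values. This gives common constants, and after rescaling time,

$$
Q(e^{t\mathcal L}\eta)\le Ce^{-4\gamma at}Q(\eta).
$$

Capillary term. Along the semigroup, (4.4) and (5.2) give

$$
\Big(\frac d{dt}+8\gamma a\Big)\varepsilon^2|\eta|_0^2\le\sum_{m\ne0}(\varepsilon m)^2\big(C+8\gamma a-2\varepsilon|m|\big)\frac{|\eta_m|^2}{m^2}\le C'Q(\eta),
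$$

because $s^2(C+8\gamma a-2s)$ is bounded above on $s\ge0$. Integrate, and use $|\eta|_*^2=Q(\eta)+\varepsilon^2|\eta|_0^2$. ∎

## 6. Channel with Inertia

### 6.1. Bulk flow

Put $\mathbf z=\mathbf u-\mathbf S\eta$. This field has no jump across $\Gamma$. Let $z_\Gamma=e_y\cdot\mathbf z|_\Gamma$, and let

$$
\mathfrak a(\mathbf z,\boldsymbol\zeta)=\tfrac12\int\mu(\nabla\mathbf z+\nabla\mathbf z^{\mathrm T}):(\nabla\boldsymbol\zeta+\nabla\boldsymbol\zeta^{\mathrm T}).
$$

System (2.4) becomes

$$
\eta_t=\mathcal L\eta+\mathcal R\eta+z_\Gamma,\tag{6.1}
$$

$$
\mathrm{Re}(\rho\mathbf z_t,\boldsymbol\zeta)+\mathfrak a(\mathbf z,\boldsymbol\zeta)=-\mathrm{Re}\big(\rho(\mathbf S\eta_t+\mathcal C\mathbf S\eta+\mathcal C\mathbf z),\boldsymbol\zeta\big)-\mathrm{Re}[\rho]\int_\Gamma\eta\,(ww',G)\cdot\boldsymbol\zeta\tag{6.2}
$$

for all $\boldsymbol\zeta\in\mathcal V$. A *weak solution* is a pair $(\mathbf u,\eta)\in C([0,\infty);X)$ with $\mathbf z\in L^2_{\rm loc}([0,\infty);\mathcal V)$ that satisfies these two equations.

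**Lemma 4 (Inertial correction is small and gains one derivative).** *Let $r$ be small and $s\in\{-\frac12,0\}$. Every weak solution satisfies*

$$
\mathrm{Re}\frac d{dt}\|\rho^{1/2}\mathbf z\|_s^2+c_0\|\nabla\mathbf z\|_s^2\le Cr^2\big(|\eta|_{s-1/2}^2+\varepsilon^2|\eta|_{s+1/2}^2\big),\tag{6.3}
$$

*with $c_0>0$ and $C$ independent of $\mathrm{Re},\Sigma,G$.*

*Proof.* For small $r$ we have $\varepsilon\le1$. The Poincaré and trace inequalities, applied mode by mode, give for $\boldsymbol\zeta\in\mathcal V$

$$
\|\boldsymbol\zeta\|_{s+1}+\big|\boldsymbol\zeta|_\Gamma\big|_{s+1/2}\le C\|\nabla\boldsymbol\zeta\|_s .\tag{6.4}
$$

Write $N_s=|\eta|_{s-1/2}+\varepsilon|\eta|_{s+1/2}$. The operator $\mathcal L$ has order one, so (4.2) and (6.1) give

$$
\|\mathbf S\eta_t\|_{s-1}\le C\big(|\eta_t|_{s-3/2}+\varepsilon|\eta_t|_{s-1/2}\big)\le C\big(N_s+\|\nabla\mathbf z\|_s\big).
$$

By (4.2) and the smoothness of $\mathbf U$, the same bound holds for $\|\mathcal C\mathbf S\eta+\mathcal C\mathbf z\|_{s-1}$. By (6.4), the right side of (6.2) at the test field $\Lambda^{2s}\boldsymbol\zeta$ is therefore at most

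$$
C\big(rN_s+\mathrm{Re}\|\nabla\mathbf z\|_s\big)\|\nabla\boldsymbol\zeta\|_s .\tag{6.5}
$$

Take $\boldsymbol\zeta=\mathbf z$. The multiplier $\Lambda$ commutes with $\rho$ and $\mu$, so the Korn and Young inequalities give (6.3). ∎

### 6.2. Proof of Theorem 1

Take $\sin\phi_0=(1+\theta)/2$. For small $r$, (2.3) gives $|\phi|\le\phi_0$. Let $\gamma$ be the constant of Proposition 3, and put $q=\gamma a$.

(i) *Well-posedness.* Let $k=1$ if $\Sigma>0$ and $k=0$ if $\Sigma=0$. By (4.2), $\|\mathbf z\|_0+|\eta|_k$ is an equivalent norm on $X$.

Given $\eta\in C([0,t_0];H^k)$, replace $\eta_t$ in (6.2) by the right side of (6.1). By (6.5) with $s=0$, this is a parabolic equation for $\mathbf z$ with a bounded coercive form on $\mathcal V$. Its source is bounded in $\mathcal V'$ by $C|\eta|_k$. Lions' theorem [7, Chapter XVIII] gives a unique solution $\mathbf z\in L^2(0,t_0;\mathcal V)\cap C([0,t_0];\mathcal H)$.

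Then $z_\Gamma\in L^2(0,t_0;H^{1/2})$, and by (4.4), equation (6.1) returns a new $\eta\in C([0,t_0];H^k)$. For $\Sigma>0$ the estimate used is

$$
\frac d{dt}|\eta|_1^2+\varepsilon|\eta|_{3/2}^2\le C|\eta|_1^2+C\varepsilon^{-1}\|\nabla\mathbf z\|_0^2 .\tag{6.6}
$$

The resulting affine map has Lipschitz constant $O(\sqrt{t_0})$. It has a unique fixed point for a small $t_0$ independent of the datum, and iteration gives the global solution.

(ii) *Uniform decay.* Put

$$
P(t)^2=\int_0^te^{2qt'}|\eta|_*^2\,dt',\qquad Z(t)^2=\int_0^te^{2qt'}\|\nabla\mathbf z\|_{-1/2}^2\,dt' .
$$

We have $|\eta|_{-1}+\varepsilon|\eta|_0\le C|\eta|_*$ by (5.2), and clearly $|f|_*\le C|f|_0$. By Proposition 2 and (6.4), the source in (6.1) thus obeys

$$
|\mathcal R\eta+z_\Gamma|_*\le Cr|\eta|_*+C\|\nabla\mathbf z\|_{-1/2}.
$$

Duhamel's formula, Proposition 3, and Young's convolution inequality give

$$
e^{qt}|\eta(t)|_*+P(t)\le C\big(|\eta(0)|_*+rP(t)+Z(t)\big).
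$$

Next multiply (6.3), with $s=-\frac12$, by $e^{2qt}$ and integrate. The extra term of size $q\,\mathrm{Re}$ is absorbed by the Poincaré inequality, and

$$
Z(t)\le C\|\mathbf z(0)\|_{-1/2}+CrP(t).
$$

None of these constants depends on $\mathrm{Re},\Sigma,G$. For small $r_*$ the terms $rP$ are absorbed, so

$$
|\eta(t)|_*\le Ce^{-qt}\big(|\eta(0)|_*+\|\mathbf z(0)\|_{-1/2}\big).
$$

By (6.3), the function $\mathcal Z=\|\rho^{1/2}\mathbf z\|_{-1/2}^2$ satisfies $\mathrm{Re}\,\dot{\mathcal Z}+c_1\mathcal Z\le Cr^2|\eta|_*^2$ with $c_1>0$. Once $4q\,\mathrm{Re}\le c_1$, this gives the same bound for $\|\mathbf z(t)\|_{-1/2}$. Finally, $\|\mathbf S\eta\|_{-1/2}\le C|\eta|_*$ by (4.2), and (3.2) follows.

(iii) *Decay of the energy.* Constants may now depend on all parameters. Add to (6.6) a large multiple of (6.3) with $s=0$. This produces a functional $\mathcal E$, equivalent to the squared norm of $X$, with

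$$
\dot{\mathcal E}+c_2\big(|\eta|_{3/2}^2+\|\mathbf z\|_1^2\big)\le C|\eta|_1^2,\qquad c_2>0 .
$$

Interpolate $|\eta|_1$ between $|\eta|_{3/2}$ and $|\eta|_{-1}$, and $\|\mathbf z\|_0$ between $\|\mathbf z\|_1$ and $\|\mathbf z\|_{-1/2}$. Then

$$
\dot{\mathcal E}+4q\mathcal E\le C\big(|\eta|_{-1}^2+\|\mathbf z\|_{-1/2}^2\big)\le Ce^{-2qt}\mathcal E(0)
$$

by (ii). Integration completes the proof. ∎

### 6.3. Proof of Theorem 2

Neutral mode. Take $\phi=0$, and let $\mathcal L_0$ be $\mathcal L$ at $\varepsilon=0$ and $\delta=U_I-c$. Let it act on complex functions of zero mean, with the squared norm $\sum\varpi_{|m|}|\eta_m|^2\asymp|\eta|_{-1/2}^2$. It is skew-symmetric.

Since $k_m^\pm/m\to1$ and $\varpi_{m+1}/\varpi_m\to1$, its off-diagonal part has relative bound at most $a/|U_I-c|<1$ with respect to its diagonal. By the Kato–Rellich theorem, $\mathcal L_0$ is skew-adjoint with domain $H^{1/2}$, so its resolvent is compact. Fix an eigenvalue $i\ell$. Its orthogonal eigenprojection $\Pi$ has finite rank.

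Reduction. Seek a solution proportional to $e^{\lambda t}$, with $\lambda$ in a small fixed disk about $i\ell$ and $\eta\in H^{1/2}$. For small $r$, the Lax–Milgram lemma and (4.2) solve (6.2) for $\mathbf z$, holomorphically in $\lambda$, with $\|\nabla\mathbf z\|_0\le Cr|\eta|_{1/2}$. This $\mathbf z$ differs from the Stokes response to the normal force $-\mathrm{Re}[\rho]G\eta$ by $O(\mathrm{Re})|\eta|_{1/2}$ in $\mathcal V$.

Let $\mathfrak m$ be the positive Fourier multiplier $\mathsf A/(2\alpha D)$ of (4.1), with $\alpha=\beta|m|$. Equation (6.1) becomes

$$
(\lambda-\mathcal L_0)\eta=\mathcal B(\lambda)\eta,\qquad\mathcal B(\lambda)=\mathrm{Re}(\rho_2-\rho_1)G\,\mathfrak m+O\big(\mathrm{Re}(1+\Sigma)\big),
$$

with the remainder measured from $H^{1/2}$ to $H^{-1/2}$. Eliminate $(I-\Pi)\eta$ by a Neumann series. What remains is

$$
(\lambda-i\ell-M(\lambda))\Pi\eta=0,\qquad M=\Pi\mathcal B\Pi+O(r^2),
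$$

where $M$ is a holomorphic matrix with $\|M\|\le Cr$.

Location. For $0\le t\le1$, the function $\det(\lambda-i\ell-tM(\lambda))$ has no zero on $|\lambda-i\ell|=2Cr$. It has a zero inside at $t=0$, hence also at $t=1$. At that zero, $\lambda-i\ell$ lies in the numerical range of $M(\lambda)$. If $(\rho_2-\rho_1)G\ge0$, then

$$
\Re\lambda\ge\mathrm{Re}\big(c_3(\rho_2-\rho_1)G-C(1+\Sigma)\big)-Cr^2,
$$

where $c_3>0$ is the least eigenvalue of $\Pi\mathfrak m\Pi$ on the range of $\Pi$. Both claims about $\lambda$ follow for large $K$ and small $\mathrm{Re}$.

Finally, (6.1) gives $(w\eta)_x+\varepsilon\Lambda\eta\in H^{1/2}$. This operator is elliptic because $w$ has no zero. Hence $\eta\in H^{3/2}$, and the solution has finite energy. ∎

### 6.4. Proof of Theorem 3

Use the frame $c=U_I$, in which $w=0$. No wall condition will be used. We need the weak formulation only for test fields that vanish near the walls.

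Transform. Suppose (3.3) holds. Take mode $m$, normalized by $\eta_m(0)=1$, and put $\alpha=m\beta$. Its Laplace transform $(\hat{\mathbf u},\hat\eta)$ is holomorphic in $\Re\lambda>-q$, and its $L^2$ norm is $O(\alpha^{2N})$ on $|\lambda|\le q/2$. It solves the fluid equations and jump conditions with $\partial_t$ replaced by $\lambda$, and

$$
\lambda\hat\eta-1=\hat v(d).
$$

Write $\hat{\mathbf z}=\hat{\mathbf u}-\mathbf S\hat\eta=(\psi',-i\alpha\psi)$. For an interval $I$, set

$$
n_I(\psi)^2=\int_I\big(|\psi''|^2+\alpha^2|\psi'|^2+\alpha^4|\psi|^2\big)dy .
$$

In each layer, the Orr–Sommerfeld equation and interpolation give $\|\hat v\|_{H^4}\le C\alpha^4\|\hat v\|_{L^2}$. Together with (4.2), this bounds $n_{(0,1)}(\psi)$ by a fixed power of $\alpha$.

Interior estimate. Let $d\in I\Subset I'\Subset(0,1)$ be open intervals, and let $\chi\in C_c^\infty(I')$ be real and equal to one on $I$. Test with the field whose stream function is $\chi^2\psi$.

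Moving one factor $\chi$ across $\mathfrak a$ costs $C\alpha^{-1}n_{I'}(\psi)^2$. Since the base flow is parallel, $|(\lambda+\mathcal C)\hat{\mathbf u}|\le C\alpha|\hat{\mathbf u}|$ pointwise. Also $\|\hat{\mathbf z}\|_{L^2(I')}\le\alpha^{-1}n_{I'}(\psi)$ and $\|\mathbf S\hat\eta\|_0\le C\alpha^{-1/2}|\hat\eta|$. Korn's inequality, with (6.4) for the gravity term, gives

$$
n_{I'}(\chi\psi)^2\le C\alpha^{-1}n_{I'}(\psi)^2+C\alpha^{-1/2}|\hat\eta|\,n_{I'}(\chi\psi).
$$

Hence $n_I(\psi)\le C\alpha^{-1/2}(n_{I'}(\psi)+|\hat\eta|)$. Iterating over a fixed number of nested intervals removes the power of $\alpha$, and on the innermost one $n_I(\psi)\le C\alpha^{-1/2}(1+|\hat\eta|)$.

Contradiction. The trace inequality gives $\alpha|\psi(d)|\le C\alpha^{-1/2}n_I(\psi)$. By (4.1), the normal velocity of $\mathbf S\hat\eta$ on $\Gamma$ is $-i\omega_m\hat\eta$. Therefore

$$
|\lambda\hat\eta-1|\le C\alpha^{-1}(1+|\hat\eta|)\qquad(|\lambda|\le q/2).
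$$

For large $m$ this forces $|\lambda\hat\eta-1|\le\frac12$ on $|\lambda|=q/2$. The holomorphic function $\lambda\hat\eta-1$ equals $-1$ at the center, contradicting the maximum principle. ∎

## 7. Conclusions

At small Reynolds number, a wall in the less viscous fluid can make the flat interface linearly stable without observing it. The wave moves the hidden energy of the interface from long wavelengths to short ones, and the decay rate is set by that transfer. Surface tension only disposes of what arrives, so the rate does not depend on it.

The price is a wall that never stops and a bulk flow that is no longer parallel. Only perturbations with the period of the wave have been treated. Longer perturbations see several converging stagnation points, and Section 5 does not apply to them. Nonlinear stability, three-dimensional perturbations, an explicit Reynolds threshold, and the case in which a coupling $k_m^\pm$ fails to be positive also remain open.

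## Appendix A. Proofs of Supporting Results

### A.1. Stokes response

*Proof of Lemma 1.* In the lower layer put $s=\alpha y$. The Stokes flows that vanish at $y=0$ are $u=W_s$, $v=-iW$, where $W$ is a linear combination of $\sinh s-s\cosh s$ and $s\sinh s$. Their stresses are

$$
T_{xy}=\mu_1\alpha(W_{ss}+W),\qquad iT_{yy}=\mu_1\alpha(3W_s-W_{sss}).
$$

Express the two coefficients through the values $u_1,W$ on $\Gamma$, and treat the upper layer by reflection. On $\Gamma$ this gives

$$
\begin{aligned}
(T_{xy},iT_{yy})_1&=2\mu_1\alpha\,(A_1u_1-B_1W,\ -B_1u_1+E_1W),\\
-(T_{xy},iT_{yy})_2&=2\mu_2\alpha\,(A_2u_2+B_2W,\ B_2u_2+E_2W).
\end{aligned}\tag{A.1}
$$

We have $A>0$ and $AE-B^2=(\cosh^2s+s^2)/(\sinh^2s-s^2)>0$. So the two matrices formed by $A_j,\mp B_j,E_j$ are positive definite, and they tend to the identity as $m\to\infty$. This bounds $D$ below.

With $u_2=u_1-\sigma$, the jump conditions read

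$$
\mathsf Au_1-\mathsf BW=\frac f{2\alpha}+\mu_2A_2\sigma,\qquad-\mathsf Bu_1+\mathsf EW=\frac{ig}{2\alpha}+\mu_2B_2\sigma .
$$

Solving for $W$ gives (4.1). The interface velocities are bounded by $C(|\sigma|+(|f|+|g|)/\alpha)$. By (A.1), the dissipation in each layer is at most $C\alpha$ times their square. Korn's inequality in a layer with one no-slip wall gives the estimate. ∎

### A.2. Wall wave

*Proof of Proposition 1.* Equations. Take $\phi=0$, and seek $\mathbf U=(\Psi_y,-\Psi_x)$ with $\Psi=\int_0^y(U-c)\,dy+\varphi$. Require $\varphi=\varphi_y=0$ at $y=0$, and

$$
\begin{aligned}
&\mu\Delta^2\varphi=f:=\mathrm{Re}\,\rho(\Psi_y\Delta\Psi_x-\Psi_x\Delta\Psi_y)&&\text{in each layer},\\
&[\varphi]=[\varphi_y]=[\mu\varphi_{yy}]=0&&\text{on }\Gamma,\\
&[\mu(\varphi_{yyy}+3\varphi_{xxy})]=g:=\mathrm{Re}[\rho]\Psi_y\Psi_{xy}&&\text{on }\Gamma,
\end{aligned}\tag{A.2}
$$

with the traces in $g$ taken from below. Each Fourier mode needs two more conditions. For $m=0$, impose $\varphi_0(1)=\varphi_0'(1)=0$, which fixes the flux and makes the mean wall velocity zero. For $m\ne0$, impose $\varphi_m(d)=0$ and $\varphi_m'(d)=(-a\sin\beta x)_m$, and impose nothing at $y=1$.

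Then $\Gamma$ is a streamline, and the velocity and shear stress are continuous across it. The first line of (A.2) provides a pressure in each layer. The last line states that $\partial_x[T_{yy}]=0$. The two layers therefore share their mean pressure gradient, and an additive constant makes $[T_{yy}]=0$. So a solution of (A.2) solves (2.1) with $\eta=0$, and its trace at $y=1$ defines the inputs.

Linear estimate. Let $\varrho(y)=1+2\min(1-d,1-y)$, and put

$$
\|\varphi\|_{(k)}=\sum_m\sum_{i\le k}(1+|m|)^{k-i}\sup_{y\ne d}e^{\beta|m|\varrho(y)}|\partial_y^i\varphi_m|,\qquad\|g\|_{(0)}=\sum_me^{\beta|m|\varrho(d)}|g_m| .
$$

For given $f$ and $g$, we claim that the linear problem has a unique solution with

$$
\|\varphi\|_{(3)}\le C\big(a+\|f\|_{(0)}+\|g\|_{(0)}\big).\tag{A.3}
$$

The mean mode is a coercive clamped problem for $(\mu\varphi_0'')''$. For $m\ne0$, put $\alpha=\beta|m|$ and $\mathbf y=(\alpha^3\varphi_m,\alpha^2\varphi_m',\alpha\varphi_m'',\varphi_m''')$.

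In the lower layer the problem is clamped at both ends, after a fixed lifting when $|m|=1$. Pairing with $\bar\varphi_m$ bounds $\alpha^{4-i}\|\partial^i\varphi_m\|_{L^2}$ for $i\le2$. The equation gives the case $i=4$, and interpolation gives $i=3$. Hence $\sup|\mathbf y|\le C(\sup|f_m|+a\mathbf 1_{|m|=1})$ in that layer.

The jump conditions give $|\mathbf y(d+)|\le C(|\mathbf y(d-)|+|g_m|)$. In the upper layer, $\mathbf y$ solves an initial value problem whose matrix is $\alpha$ times a constant matrix with eigenvalues $\pm1$. So

$$
|\mathbf y(y)|\le Ce^{2\alpha(y-d)}|\mathbf y(d+)|+C\int_d^ye^{2\alpha(y-s)}|f_m(s)|\,ds .
$$

Multiplying by $e^{\alpha\varrho(y)}$ and summing over $m$ proves (A.3).

Fixed point. The norm $\|\cdot\|_{(0)}$ is an algebra norm. The terms $f$ and $g$ are quadratic in derivatives of $\Psi$ of order at most three, so they define quadratic maps of norm $O(\mathrm{Re})$. By (A.3) and the contraction principle, for small $\mathrm{Re}$ there is a real solution within $O(\mathrm{Re})$, in $\|\cdot\|_{(3)}$, of the solution at $\mathrm{Re}=0$. Since $\varrho\ge1$, this norm controls all $x$-derivatives. The equation then controls the higher $y$-derivatives.

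Leading term. The interface velocity is exactly the $w$ of (2.3), with $\delta=U_I-c+\varphi_0'(d)$. At $\mathrm{Re}=0$ we have $\varphi_0=0$, and (A.1) with $W=0$ gives the stated $\tau$. In the upper layer, $\varphi=-(a/\beta)F(\beta(y-d))\sin\beta x$, where $(\partial_s^2-1)^2F=0$. The jump conditions and (A.1) give

$$
F(0)=0,\qquad F'(0)=1,\qquad F''(0)=\frac{2\mu_1A_*}{\mu_2},\qquad F'''(0)=3+\frac{2\mu_1B_*}{\mu_2}.
$$

This is the function in (2.2). ∎
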